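\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

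\title{Instance-Optimal Multi Resolution Analysis (MRA)\\ for Approximate Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many efficient Transformers replace blocks of the self-attention matrix by pooled values. The multiresolution (MRA) scheme of Zeng et al.\ (2022) approximates the $n\times n$ matrix $\exp(QK^T)$ by $m$ constant dyadic blocks. Assuming that the logits vary by at most $r$ within each $b\times b$ block, they bound the Frobenius error of a greedy choice of blocks, and they leave open whether the best choice can be found efficiently. Under the same assumption, we show how to come within a factor $1+\epsilon$ of the best $m$-block approximation, on every input and in every head dimension. Up to logarithmic factors, the algorithm needs
\[
(n/b)^2+me^{2r}/\epsilon+m/\epsilon^2
\]
inner products between sums of queries and sums of keys. For fixed $r$ and $\epsilon$, its running time is that of the greedy scheme up to logarithmic factors. We also prove an unconditional lower bound for adaptive linear measurements of the logits. It shows that this count, capped at $n^2$, is optimal in all five parameters up to logarithmic factors, whenever $r\ge1$ and $m>3\log_2 n$.
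\end{abstract}

\section{Introduction}

Self-attention \citep{vaswani} lets each token of a sequence draw on every other token. On $n$ tokens it involves an $n\times n$ matrix, and forming this matrix dominates the cost of a Transformer on long inputs. An efficient method therefore picks a family of cheaply stored matrices and searches it for a good approximation. Its error has two sources: the family may contain no good approximation, and the search, which sees only a small part of the matrix, may miss the ones that it does contain.

{\bf MRA.} \citet{zeng} proposed a family inspired by Haar wavelets, namely the matrices that are constant on each block of a dyadic partition. Their search refines the blocks whose pooled attention weight is largest. Their main result (Proposition 4.5 there) bounds the relative Frobenius error in terms of the range $r$ of the logits within a coarse block. This bound does not compare the error with what the family can achieve, and the gap can be very large. In \S\ref{sec:view} we give an input that about $2.5n$ blocks represent exactly, while the greedy rule still has constant relative error with $n^2/2$ blocks. Zeng et al.\ identify minimizing the error under a fixed budget as the ideal goal, and note that it may not be efficiently solvable (\S4.2 there).

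{\bf Contributions.} The {\bf goal} of this paper is to solve that minimization problem and to determine its cost. {\bf First}, with no assumption beyond that of \citet{zeng}, we find $m$ blocks whose error is at most $1+\epsilon$ times the optimum (Theorem~\ref{thm:main}). So no other choice of resolutions, blocks or coefficients can do better by more than this factor. The same method finds a near-best $m$-term Haar approximation. {\bf Second}, we deduce an explicit bound that is strictly smaller than theirs (Corollary~\ref{cor:explicit}). {\bf Finally}, we prove a matching lower bound on the number of query--key inner products (Theorem~\ref{thm:lower}). All proofs are in the appendix.

\section{Preliminaries: Self-attention and Haar Trees}

We fix notation and describe the earlier work on each of the two topics.

\subsection{Self-attention}

For queries, keys and values $Q,K,V\in\R^{n\times d}$, write
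\[
\cP=QK^T,\qquad \cA=\exp(\cP),
\]
where the exponential acts entrywise. Self-attention outputs $D\cA V$, where the diagonal matrix $D$ rescales the rows of $\cA$ to sum to one. We take $n=2^\ell$ with $\ell\ge1$. A \emph{score} is a number $x^T\cP y=\langle Q^Tx,K^Ty\rangle$ with $x,y\in\R^n$. Single logits and pooled logits are scores. Running times count real arithmetic operations, comparisons, exponentials and random draws. The notation $\tO$ hides powers of $\log(2n/\epsilon)$.

\textbf{Related Work on Efficient Transformers.} The closest work after \citet{zeng} is SVG-EAR \citep{svgear}. Its authors observe that a block of large weight need not be a block of large error. They pose block selection as minimizing the squared error of the unnormalized weights, with keys pooled in the skipped blocks. Since the exact errors take quadratic time to compute, they estimate them from query centroids. Their guarantee bounds the true error by a multiple of the estimate plus an additive clustering term. PISA \citep{pisa} uses a blockwise Taylor expansion and bounds its error by the spread of the logits. Neither guarantee is relative to the best approximation within the budget.

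Other methods use different families. Sampling and coreset methods have errors proportional to norms of the input \citep{kdeformer,hyper,wildcat}. Polynomial methods reach very high accuracy when the dimension is logarithmic and the entries are small \citep{almansong}, or when the dimension is fixed \citep{gupta,huangchen}. Their outputs are not block constant, and our results do not supersede them in those regimes. Error relative to the optimum has been studied for low rank approximation of entrywise transformed products \citep{sarlos}. The running time lower bounds of \citet{almansong} and \citet{haverbeck} assume the Strong Exponential Time Hypothesis, a refutation of which has been announced \citep{eth}. Our lower bound counts measurements and uses no such hypothesis.

\subsection{Haar Trees}

A \emph{square} is a product $S=I\times I'$ of two dyadic intervals of $\{1,\dots,n\}$ of equal length. It has $|S|$ entries, and $B_S$ is its indicator matrix. A square with $|S|>1$ has four \emph{children}. A \emph{partition} $\cJ$ is a set of squares, called \emph{cells}, that tile the matrix. Its \emph{tree} $\cT(\cJ)$ consists of the squares that strictly contain a cell, so $|\cJ|=1+3|\cT(\cJ)|$. Every set of non-singleton squares that is closed under taking parents is the tree of exactly one partition.

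The orthonormal Haar basis consists of a constant matrix and three wavelets for each non-singleton square $S$. These wavelets are supported on $S$, are constant on its children, and sum to zero. Let $\Psi(\cJ)$ contain the constant matrix and the wavelets of the squares in $\cT(\cJ)$. It is an orthonormal basis of the matrices that are constant on the cells of $\cJ$.

\textbf{Related Work on Tree Approximation.} Splitting cells of large local error goes back to \citet{birman}, and \citet{binev} obtain near-best trees from an oracle for local errors. For an explicit signal, dynamic programming gives the best tree \citep{donoho}, and a $(1+\epsilon)$-approximation takes nearly linear time \citep{backurs}. Near-optimal histograms can also be recovered from linear sketches of the signal \citep{gilbert}. In our setting the signal $\cA$ has $n^2$ entries, and the exponential prevents us from reading its local errors or its sketches off $Q$ and $K$. This is the obstacle that we address.

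\section{Optimization view of MRA Self-attention}
\label{sec:view}

The approximations with budget $m$, where $1\le m\le n^2$, form the set
\[
\cM_m=\Big\{\sum_{S\in\cJ}\alpha_SB_S\;:\;\cJ\text{ a partition},\ |\cJ|\le m,\ \alpha_S\in\R\Big\}.
\]
For a matrix $X$, let $\bar X_S$ be its mean on $S$. Define the \emph{local error} and the cost of a partition by
\[
E_X(S)=\sum_{u\in S}(X_u-\bar X_S)^2,\qquad \cost_X(\cJ)=\sum_{S\in\cJ}E_X(S)=\sum_{\psi\notin\Psi(\cJ)}\langle X,\psi\rangle^2 .
\]
The optimal squared error is
\[
\cE_m(X)=\min_{Y\in\cM_m}\|X-Y\|_F^2=\min_{|\cJ|\le m}\cost_X(\cJ),
\]
and we abbreviate $\cE=\cE_m(\cA)$. The map $X\mapsto\sqrt{E_X(S)}$ is a seminorm. Since the mean is the best constant approximation,
\begin{equation}
\sum_iE_X(S_i)\le E_X(S)\qquad\text{for disjoint squares }S_i\subseteq S.
\label{eq:super}
\end{equation}

Throughout \S\ref{sec:view} and \S\ref{sec:scheme} we make the assumption of \citet[Proposition 4.5]{zeng}.

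\begin{assumption}
\label{ass:range}
We are given a power of two $b\le n$ and a number $r>0$ such that, on each square of side $b$, the entries of $\cP$ lie in some interval of length $r$.
\end{assumption}

The intervals are unknown and may differ between squares. There is no bound on $d$ or on the norms of queries and keys.

Let $\mu_S=\exp(\bar\cP_S)$. The two-scale scheme of \citet{zeng} computes exactly the $m_1$ squares of side $b$ with the largest $\mu_S$, and fills each of the others with $\mu_S$. Its output $\hat\cA_{\rm greedy}$ lies in $\cM_m$ for
\begin{equation}
m=(n/b)^2+m_1(b^2-1),
\label{eq:budget}
\end{equation}
and takes time $O(d(n+m))$. With $\delta$ the $m_1$-th largest $\mu_S$, their bound reads
\begin{equation}
\frac{\|\hat\cA_{\rm greedy}-\cA\|_F}{\|\cA\|_F}\le\beta:=\frac{(e^r-1)\,\delta\,\sqrt{n^2-m_1b^2}}{\|\cA\|_F}.
\label{eq:old}
\end{equation}

{\bf Why not refine the heaviest blocks?} Take $d=1$ and $n=b^2\ge4$. Let $Q_i=0$ for $i\le n/2$ and $Q_i=1$ otherwise. Let $K_j$ be $0$ on the first half of each dyadic interval of length $b$, and $-r$ on the second half. The upper squares of side $b$ are constant and have $\mu_S=1$. The lower ones have four constant children and $\mu_S=e^{-r/2}$. Hence $\cA\in\cM_{5n/2}$, and $\cE=0$ as soon as $m_1\ge2$. But for every $m_1\le n/2$, the greedy rule refines only upper squares. A quarter of all entries then have error $1-e^{-r/2}$, so the relative error is at least $(1-e^{-r/2})/2$. A guarantee relative to $\cE$ thus needs a different algorithm.

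\section{A Near-Optimal Approximation scheme}
\label{sec:scheme}

The optimum $\cE$ may be tiny compared with $\|\cA\|_F^2$, so every estimate must be accurate on the scale of $\cE$, which we do not know. We proceed in stages, each of which supplies the sampling distribution for the next. Below, $\eta=c\epsilon$ for a small absolute constant $c$, and ``with high probability'' means with probability at least $1-1/(4n)$.

\subsection{What do the logits reveal about the error?}

Second moments of $\cP$ are accessible from $Q$ and $K$. Let $\lambda=(1-e^{-r})/r$. For a square $S$ of side at most $b$ and $u\in S$, put
\[
z_{S,u}=\lambda\mu_S\,|\cP_u-\bar\cP_S|,\qquad w(S)=\sum_{u\in S}z_{S,u}^2 .
\]

\begin{lemma}
\label{lem:logit}
For each square $S$ of side at most $b$, we have $w(S)\le E_\cA(S)$, and $|\cA_u-\mu_S|\le e^rz_{S,u}$ for all $u\in S$.
\end{lemma}

So the same weights bound the local error from below in total, and bound the residual from above entry by entry. The gap $e^r$ will affect the number of samples, and will not appear in the approximation factor.

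\subsection{Can a lower estimate guide the refinement?}

Let $\mathcal R$ be a partition, $v\ge0$ a function on the squares contained in its cells, and $M$ a positive integer. The procedure $\textsc{Refine}(\mathcal R,v,M)$ starts from $\mathcal R$ and repeatedly replaces a cell of largest $v$ by its children. It stops after $m+\ell M$ splits, or earlier if $v$ vanishes on all cells. Among the partitions visited, it returns one for which the maximum of $v$ over the cells is smallest.

\begin{lemma}
\label{lem:refine}
If $v\le E_X$ for a matrix $X$, then the partition $\cJ$ returned by $\textsc{Refine}(\mathcal R,v,M)$ satisfies
\[
\max_{S\in\cJ}v(S)\le\frac{\cE_m(X)}M,\qquad\sum_{S\in\cJ}v(S)\le\Big(1+\frac mM\Big)\cE_m(X).
\]
\end{lemma}

The lemma does not need $v$ to decrease under splitting, and $w$ does not always do so. Applying it to a sketch of $w$ gives the first stage.

\begin{lemma}
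\label{lem:first}
After $\tO(nd)$ preprocessing, $\tO((n/b)^2+m)$ scores suffice to compute a partition $\cJ_0$ with $O((n/b)^2+m\ell)$ cells and a number $W\ge0$ for which the following holds with high probability. Let $R=\cA-\sum_{S\in\cJ_0}\mu_SB_S$. Then $W\le2\cE$, and there is a distribution $\pi$ on entries with
\[
R_u^2\le4e^{2r}W\pi_u\qquad\text{for all }u.
\]
If $W>0$, we can draw $u\sim\pi$ and compute $\pi_u$ from $\tO(1)$ scores.
\end{lemma}

Sampling by the residual of a first approximation is familiar from low rank approximation \citep{deshpande}. Sampling by descending a tree with approximate weights is used for kernel matrices by \citet{bakshi}.

\subsection{Can we estimate all local errors at once?}

The partition $\cJ_0$ may still be poor for $\cA$. However, an entry with a large residual is likely under $\pi$. We compare each sampled entry with a uniformly random entry of every square that contains it within its cell. This estimates the local errors at all scales.

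\begin{lemma}
\label{lem:second}
Suppose the conclusion of Lemma~\ref{lem:first} holds. From $\tO((n/b)^2+me^{2r}/\eta)$ further scores we can compute a partition $\cJ_1$ with $O(m\ell/\eta)$ cells such that, with high probability,
\[
E_\cA(S)\le162\,\eta\,\cE/m\qquad\text{for all }S\in\cJ_1 .
\]
\end{lemma}

No cell of $\cJ_1$ carries much error, so uniform sampling within cells now suffices. The range $r$ plays no further role, which is why $e^{2r}$ and $1/\epsilon^2$ do not multiply in the final count.

\subsection{How do we meet the budget exactly?}

The partition $\cJ_1$ has too many cells. We estimate its Haar coefficients, taking medians as in \citet{charikar}, and then prune its tree. Pruning is the tree sparsity problem of \citet{backurs}. We include a proof of the version that we need.

\begin{lemma}
\label{lem:prune}
Let $X$ be constant on the cells of $\cJ_1$, with known values, and let $0<\eta\le1$. Among the partitions $\cJ$ with $|\cJ|\le m$ and $\cT(\cJ)\subseteq\cT(\cJ_1)$, we can find one whose $\cost_X$ is at most $1+5\eta$ times the minimum, in time $\tO(|\cJ_1|/\eta)$.
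\end{lemma}

\begin{algorithm}[tb]
\caption{Constructing a near-optimal $\hat\cA$}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $Q,K$, parameters $b,r$, budget $m$, accuracy $\epsilon$
\STATE Compute $\cJ_0$ and the sampler for $\pi$ (Lemma~\ref{lem:first})
\STATE Compute $\cJ_1$ (Lemma~\ref{lem:second})
\FOR{$O(\ell)$ independent rounds}
\STATE Fill each cell of $\cJ_1$ with the average of $\lceil\ell/\eta\rceil$ independent uniform entries of $\cA$ from that cell
\STATE Compute the coefficients of the resulting matrix in the basis $\Psi(\cJ_1)$
\ENDFOR
\STATE Let $\chi_\psi$ be the median of the coefficient of $\psi$ over the rounds, and let $X=\sum_{\psi\in\Psi(\cJ_1)}\chi_\psi\psi$
\STATE Prune $\cJ_1$ to $\cJ$ using $X$ (Lemma~\ref{lem:prune})
\STATE {\bfseries Output:} $\hat\cA=\sum_{S\in\cJ}\bar X_SB_S$
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:main} collects the steps. Its cost is governed by
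\[
\Gamma=\Big(\frac nb\Big)^2+\frac{me^{2r}}{\epsilon}+\frac m{\epsilon^2}.
\]

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:range} hold, $1\le m\le n^2$ and $0<\epsilon\le1$. Alg.~\ref{alg:main} evaluates $\tO(\Gamma)$ scores, runs in time $\tO(d(n+\Gamma))$, and returns $\hat\cA\in\cM_m$ such that, with probability at least $1-1/n$,
\[
\|\hat\cA-\cA\|_F\le(1+\epsilon)\min_{Y\in\cM_m}\|Y-\cA\|_F .
\]
If the last step instead keeps the $m$ terms $\chi_\psi\psi$ with largest $|\chi_\psi|$, the same holds with $\cM_m$ replaced by the set of matrices with at most $m$ nonzero Haar coefficients.
\end{theorem}

For the budget \eqref{eq:budget} and fixed $r$ and $\epsilon$, the time is $\tO(d(n+m))$. On the example of \S\ref{sec:view} the error is zero. Bounding the optimum from above gives a direct comparison with \eqref{eq:old}.

\begin{corollary}
\label{cor:explicit}
For the budget \eqref{eq:budget}, with probability at least $1-1/n$,
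\[
\frac{\|\hat\cA-\cA\|_F}{\|\cA\|_F}\le(1+\epsilon)\min\left\{\frac{\beta}{\sqrt{\max\{4,\,2er\}}},\ \ \tanh\Big(\frac r2\Big)\sqrt{1-\frac{m_1b^2}{n^2}}\right\}.
\]
\end{corollary}

\begin{remark}
Replacing negative cell values by zero only lowers the error. The product $\hat\cA V$ takes time $O(d(n+m))$, as in \citet[\S4.3]{zeng}. We sum the rows of $V$ over all dyadic intervals, credit each cell's contribution to its row interval, and push the totals down to the rows.
\end{remark}

\subsection{What changes when $d$ is fixed?}

\citet{zeng} treat $d$ as a constant. In that case we can replace sampling by a polynomial expansion of the exponential, as in \citet{almansong}. Lemma~\ref{lem:logit} makes the truncation error small relative to $\cE$, and the dependence on $r$ becomes polynomial.

\begin{proposition}
\label{prop:fixed}
Let $d$ be fixed.
\begin{enumerate}
\item[(a)] A deterministic algorithm finds $\hat\cA\in\cM_m$ with $\|\hat\cA-\cA\|_F\le(1+\epsilon)\sqrt\cE$ in time
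\[
\tO\big((1+r)^{d+1}(n+(n/b)^2+m/\epsilon^2)\big).
\]
\item[(b)] Let $r$ and $\epsilon$ also be fixed. Consider the matrices that are exact on $m_1$ squares of side $b$ and constant on each of the others. A deterministic algorithm finds one whose error is at most $1+\epsilon$ times the smallest, in time $O(n+(n/b)^2+m_1b^2)$. It satisfies the bound of Corollary~\ref{cor:explicit}.
\end{enumerate}
\end{proposition}

Part (b) has the block layout and the asymptotic cost of the greedy scheme, with no logarithmic overhead.

\section{Lower Bounds}

We now ask whether fewer scores could suffice. A \emph{measurement algorithm} sees the input only through exact values $\langle M,\cP\rangle$, for real $n\times n$ matrices $M$ of its choice. It may be randomized and adaptive, and its computation is free. A score is the case $M=xy^T$, so the model contains Alg.~\ref{alg:main} and the scheme of \citet{zeng}.

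\begin{theorem}
\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ for which the following holds. Let $n\ge n_0$, $r\ge1$, $3\ell<m\le n^2$, $0<\epsilon\le1$, and let $b\le n$ be a power of two. Suppose that, for every $\cP$ satisfying Assumption~\ref{ass:range}, a measurement algorithm returns $\hat\cA\in\cM_m$ with $\|\hat\cA-\cA\|_F\le(1+\epsilon)\sqrt\cE$ with probability at least $2/3$. Then its worst-case number of measurements is at least
\[
c\,\ell^{-13}\min\{n^2,\Gamma\}.
\]
\end{theorem}

Reading all entries takes $n^2$ scores. So Theorems~\ref{thm:main} and~\ref{thm:lower} determine the number of scores needed, up to a power of $\log n$.

{\bf Overview.} The first two terms of $\Gamma$ come from hiding a few large logits in weak Gaussian noise. They matter after exponentiation, but linear measurements barely see them. The information bound in this step follows \citet{arias}. The third term comes from choosing among blocks that are almost equally worth splitting. A similar cost $1/\epsilon^2$ of an exact budget occurs in sparse recovery \citep{price}. Here we must also hide the block means from an algorithm that can measure any sum of logits. We do so by pairing each noise value with its negative, so that the benefit of a split depends on the noise only at second order.

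{\bf Caveats.} The hard inputs use a large head dimension: any $\cP$ arises from $Q=\cP$ and $K=I$. The theorem is not a running time bound for small $d$, where Proposition~\ref{prop:fixed} avoids $e^{2r}$ by working with the coordinates of $Q$ and $K$.

\section{Conclusion}

The range assumption behind MRA self-attention is enough to find a nearly best multiresolution approximation without forming the attention matrix, and the number of scores required is now known up to logarithmic factors. As in \citet{zeng}, the error is measured on the unnormalized matrix and the order of the tokens is fixed. We leave open the corresponding questions for $D\cA$ and for the best reordering. Our results are theoretical: we have not optimized the logarithmic factors or tested an implementation.

\appendix

\section{Appendix}

We analyze Alg.~\ref{alg:main} first, then its consequences, and then the lower bounds.

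\subsection{Analysis of the Algorithm}

We use three standard facts.
\begin{itemize}
\item \emph{Random signs} \citep{achlioptas}. If $\Omega\in\{\pm1\}^{p\times n}$ is uniform, $x$ is fixed and $0<\zeta<1$, then $\|\Omega x\|^2/p\in[1-\zeta,1+\zeta]\,\|x\|^2$ except with probability $2e^{-p\zeta^2/12}$.
\item \emph{Medians.} Given $k$ independent unbiased estimates of variance at most $\sigma^2$, their median has error at most $2\sigma$ except with probability $e^{-k/8}$. This follows from the inequalities of Chebyshev and Hoeffding.
\item \emph{Bernstein's inequality.} The average of $N$ i.i.d.\ variables in $[0,H]$ with mean $\nu$ is within $\nu/2+\tau$ of $\nu$ except with probability $2e^{-N\tau/(5H)}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:logit}]
Let $x_u=\cP_u-\bar\cP_S$, so $|x_u|\le r$ and $\sum_{u\in S}x_u=0$. The function $\phi(x)=\int_0^1e^{tx}\,dt$ is increasing, with $\phi(-r)=\lambda$ and $\phi(r)=e^r\lambda$. Since $\cA_u-\mu_S=\mu_Sx_u\phi(x_u)$, the entrywise bound follows. By Cauchy--Schwarz,
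\[
\|x\|\sqrt{E_\cA(S)}\ge\sum_{u\in S}x_u(\cA_u-\bar\cA_S)=\sum_{u\in S}x_u(\cA_u-\mu_S)\ge\lambda\mu_S\|x\|^2 .
\]
Hence $E_\cA(S)\ge\lambda^2\mu_S^2\|x\|^2=w(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $\cJ^*$ attain $\cE_m(X)$ and let $\cT^*$ be its tree, so $|\cT^*|<m$. Every square outside $\cT^*$ lies in a cell of $\cJ^*$. By \eqref{eq:super}, the sum of $v$ over any disjoint squares outside $\cT^*$ is at most $\cE_m(X)$.

Call $S$ heavy if $v(S)>\cE_m(X)/M$. Singletons are not heavy. For each of the other $\ell$ side lengths, at most $M$ heavy squares lie outside $\cT^*$. So there are fewer than $m+\ell M$ heavy squares. While a heavy cell is present, the procedure splits one, and no square is split twice. Hence some visited partition has no heavy cell, which gives the first bound. In the second, the cells outside $\cT^*$ contribute at most $\cE_m(X)$, and those in $\cT^*$ at most $m\cE_m(X)/M$.
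\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
\emph{Sketch.} For squares $S'\subseteq S$, let $Y^{S',S}$ equal $\cP-\bar\cP_S$ on $S'$ and zero elsewhere. Draw independent uniform $\Omega,\Omega'\in\{\pm1\}^{p\times n}$, put $\zeta=1/(8\ell)$, and define
\[
f(S',S)=\|Y^{S',S}\|_F^2,\qquad F(S',S)=\frac{\|\Omega\,Y^{S',S}\,\Omega'^T\|_F^2}{p^2(1+\zeta)^2}.
\]
There are at most $2n^2(\ell+1)$ pairs $(S',S)$. Apply the random sign bound to the columns of each $Y^{S',S}$, and then to the rows of each $\Omega Y^{S',S}$. For $p=O(\ell^3)$, with high probability all pairs satisfy
\begin{equation}
\Big(1-\frac1{2\ell}\Big)f(S',S)\le F(S',S)\le f(S',S),
\label{eq:sketch}
\end{equation}
because $(1-\zeta)^2/(1+\zeta)^2\ge1-4\zeta$. Assume \eqref{eq:sketch} from now on.

If $S'=I\times I'$, entry $(a,a')$ of the sketched matrix is
\[
\Big\langle\sum_{i\in I}\Omega_{ai}Q_i,\ \sum_{j\in I'}\Omega'_{a'j}K_j\Big\rangle-\bar\cP_S\sum_{i\in I}\Omega_{ai}\sum_{j\in I'}\Omega'_{a'j}.
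\]
These sums, and the unsigned sums of queries and keys, can be tabulated for all dyadic intervals in time $O(pnd)$. Each value of $F$ then takes $p^2+1$ scores, and each score takes time $O(d)$.

\emph{Partition.} Let $v(S)=\lambda^2\mu_S^2F(S,S)$. By \eqref{eq:sketch} and Lemma~\ref{lem:logit}, $v\le w\le E_\cA$ on squares of side at most $b$. Let $\mathcal R$ be the partition into squares of side $b$, and set
\[
\cJ_0=\textsc{Refine}(\mathcal R,v,m),\qquad W=\sum_{S\in\cJ_0}v(S).
\]
Lemma~\ref{lem:refine} gives $W\le2\cE$. If $W=0$, then $R=0$ by \eqref{eq:sketch}, and any $\pi$ will do.

\emph{Sampler.} Choose $S\in\cJ_0$ with probability $v(S)/W$. Descend from $S$ to a single entry, moving from $S'$ to a child $S''$ with probability proportional to $F(S'',S)$. The product of the probabilities used is $\pi_u$. Since $f(\cdot,S)$ is additive over children, each move has probability at least $(1-\frac1{2\ell})f(S'',S)/f(S',S)$. There are at most $\ell$ moves, so for $u\in S$ the product telescopes to give
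\[
\pi_u\ge\Big(1-\frac1{2\ell}\Big)^{\ell+1}\frac{z_{S,u}^2}W\ge\frac{z_{S,u}^2}{4W}.
\]
Lemma~\ref{lem:logit} now gives $R_u^2\le e^{2r}z_{S,u}^2\le4e^{2r}W\pi_u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Each square either lies in a cell of $\cJ_0$ or belongs to $\cT(\cJ_0)$. In the first case let $E^\circ(S)=E_\cA(S)$. In the second, let $E^\circ(S)$ be the sum of $E_\cA(S_0)$ over the cells $S_0\subseteq S$ of $\cJ_0$. By \eqref{eq:super}, $E^\circ\le E_\cA$. Put $\tau=\eta W/m\le2\eta\cE/m$.

\emph{Variation within cells.} Suppose $W>0$ and draw $u\sim\pi$. For each square $S$ that contains $u$ and lies in a cell of $\cJ_0$, draw $u'$ uniformly from $S$ and set
\[
Z_S=\frac{(R_u-R_{u'})^2}{\pi_u}\,\mathbf 1\big[\,|R_{u'}|\le|R_u|\,\big].
\]
For the other squares lying in cells, set $Z_S=0$. For $S\in\cT(\cJ_0)$, let $Z_S$ be the sum of $Z_{S_0}$ over the cells $S_0\subseteq S$, in which at most one term is nonzero. In all cases $0\le Z_S\le4R_u^2/\pi_u\le16e^{2r}W$.

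If $S$ lies in a cell, then $\cA-R$ is constant on $S$, so
\[
E_\cA(S)=\frac1{|S|}\sum_{\{u,u'\}\subseteq S}(R_u-R_{u'})^2 .
\]
The indicator counts each unordered pair once or twice. Ordered pairs with $\pi_u=0$ lose nothing, because then $R_u=0$ and the indicator forces $R_{u'}=0$. Therefore $E^\circ(S)\le\EE Z_S\le2E^\circ(S)$ for every square $S$.

Let $\bar Z_S$ be the average over $N=\lceil800\,\ell me^{2r}/\eta\rceil$ independent repetitions. Apply Bernstein's inequality to each of the fewer than $2n^2$ squares. Except with probability $4n^2e^{-10\ell}\le1/(8n)$, all squares satisfy
\[
E^\circ(S)/2-\tau\le\bar Z_S\le3E^\circ(S)+\tau .
\]
Then $v^\circ(S)=\max\{\bar Z_S-\tau,0\}/3$ satisfies
\begin{equation}
v^\circ\le E^\circ\le6v^\circ+4\tau.
\label{eq:within}
\end{equation}
If $W=0$, then $E^\circ=0$ and we take $v^\circ=0$.

\emph{Variation between cells.} On each $S_0\in\cJ_0$, let $Y$ equal the median of $O(\ell)$ uniform entries of $\cA$ from $S_0$. Except with probability $1/(8n)$, every cell satisfies $|S_0|(\bar Y_{S_0}-\bar\cA_{S_0})^2\le4E_\cA(S_0)$. The squared norm of $\cA-Y$ on $S_0$ is then at most $5E_\cA(S_0)$. Hence
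\[
\big|\sqrt{E_\cA(S)}-\sqrt{E_Y(S)}\big|\le\sqrt{5E^\circ(S)}
\]
for $S\in\cT(\cJ_0)$. This also holds inside cells, where $E_Y=0$. It follows that $E_Y\le11E_\cA$ and $E_\cA\le2E_Y+10E^\circ$.

\emph{Partition.} With \eqref{eq:within}, these bounds show that $v_1=\max\{v^\circ,E_Y/11\}$ satisfies
\[
v_1\le E_\cA\le82v_1+40\tau
\]
on all squares. Let $\cJ_1$ be the output of \textsc{Refine} started from the one-cell partition, with $v_1$ and $M=\lceil m/\eta\rceil$. By Lemma~\ref{lem:refine}, its cells satisfy $E_\cA(S)\le(82+80)\eta\cE/m$.

Only squares containing a sample have $\bar Z_S\ne0$, and only squares in $\cT(\cJ_0)$ have $E_Y(S)\ne0$. We tabulate these values in one pass up the tree. Each value of $v_1$ then takes time $O(\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $C$ be the minimum cost and $k=\lfloor(m-1)/3\rfloor$. Sort $\cT(\cJ_1)$ by decreasing $E_X$, putting larger squares first in ties. By \eqref{eq:super}, the first $k$ squares (or all, if there are fewer) form a tree. Let $\gamma$ be the next value of $E_X$, or $0$ if there is none. That tree has cost at most $m\gamma$, so we are done if $\gamma=0$. Otherwise every feasible tree omits one of the first $k+1$ squares, and so $\gamma\le C\le m\gamma$.

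Take the geometric grid with ratio $1+\xi$, where $\xi=\eta/(3\ell+1)$, that starts at $g_0=\eta\gamma/m$ and ends at its first value above $6m\gamma$. It has $L=O(\ell\eta^{-1}\log(2m/\eta))$ values. Working upwards, we store a list for each $S\in\cJ_1\cup\cT(\cJ_1)$. An item of the list is a pair (number of cells, label) that points to a partition of $S$ whose cost is at most the label.

One candidate for the list of $S$ is $(1,E_X(S))$. If $S\in\cT(\cJ_1)$, the other candidates are sums of one pair from each child, formed by three successive merges of two lists. After creating a pair or merging, we round labels up to the grid and discard those beyond its end. We also discard duplicates and pairs that are dominated in both coordinates.

Follow an optimal partition $\cJ^*$ through this process. The cost of each of its cells takes part in at most $3\ell+1$ roundings. By induction up the tree, the root has a pair with at most $m$ cells and label at most
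\[
(1+\xi)^{3\ell+1}\sum_{S\in\cJ^*}\max\{E_X(S),g_0\}\le e^\eta(1+\eta)C\le(1+5\eta)C .
\]
This is at most $6m\gamma$, so no label used in the induction leaves the grid.

Let $n_S$ be the number of cells of $\cJ_1$ in $S$. Lists at $S$ have at most $\min\{L,n_S\}$ items, so a merge takes time $\tO(Ln_S)$. Finally, $\sum_Sn_S\le(\ell+1)|\cJ_1|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemmas~\ref{lem:first} and~\ref{lem:second}. Write $\Psi_1=\Psi(\cJ_1)$ and $\theta_\psi=\langle\cA,\psi\rangle$. A set used as a subscript restricts a coefficient vector to that set.

\emph{Coefficients.} Each $\psi\in\Psi_1$ takes a constant value $\psi_S$ on each cell $S\in\cJ_1$, and $\sum_S|S|\psi_S^2=1$. With $k=\lceil\ell/\eta\rceil$, one round gives an unbiased estimate of $\theta_\psi$ whose variance is
\[
\sum_{S\in\cJ_1}|S|^2\psi_S^2\,\frac{E_\cA(S)}{k|S|}\le\frac{162\,\eta^2\cE}{m\ell}.
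\]
So with high probability $(\chi_\psi-\theta_\psi)^2=O(\eta^2\cE/(m\ell))$ for all $\psi\in\Psi_1$. Since $|\Psi_1|=O(m\ell/\eta)$, this gives
\begin{equation}
\|(\chi-\theta)_{\Psi_1}\|=O(\sqrt\cE),\qquad\|(\chi-\theta)_U\|=O(\eta\sqrt\cE)\quad\text{for all }U\subseteq\Psi_1,\ |U|\le m.
\label{eq:coef}
\end{equation}

\emph{A competitor inside $\Psi_1$.} Let $\cJ^*$ attain $\cE$, and let $\cJ'$ be the partition with tree $\cT(\cJ^*)\cap\cT(\cJ_1)$. It has at most $m$ cells, and each is a cell of $\cJ^*$ or of $\cJ_1$. For $U'=\Psi(\cJ')$ we get
\begin{equation}
\sum_{\psi\notin U'}\theta_\psi^2=\cost_\cA(\cJ')\le\cE+m\max_{S\in\cJ_1}E_\cA(S)\le(1+162\eta)\cE .
\label{eq:comp}
\end{equation}

\emph{Comparison.} The output is $\hat\cA=\sum_{\psi\in U}\chi_\psi\psi$ with $U=\Psi(\cJ)$. Lemma~\ref{lem:prune} gives
\begin{equation}
\|\chi_{\Psi_1\setminus U}\|^2\le(1+5\eta)\|\chi_{\Psi_1\setminus U'}\|^2 .
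\label{eq:tail}
\end{equation}
By \eqref{eq:coef} and \eqref{eq:comp}, $\|\chi_{\Psi_1\setminus U'}\|^2=O(\cE)$. Cancelling the common terms in \eqref{eq:tail} yields
\[
\|\chi_{U'\setminus U}\|^2\le\|\chi_{U\setminus U'}\|^2+O(\eta\cE),
\]
and both squared norms are $O(\cE)$. Both sets have at most $m$ elements. By \eqref{eq:coef}, replacing $\chi$ by $\theta$ changes each norm by $O(\eta\sqrt\cE)$, and so changes its square by $O(\eta\cE)$. Therefore
\[
\|\hat\cA-\cA\|_F^2=\sum_{\psi\notin U'}\theta_\psi^2+\|\theta_{U'\setminus U}\|^2-\|\theta_{U\setminus U'}\|^2+\|(\chi-\theta)_U\|^2\le(1+O(\eta))\cE .
\]
This is at most $(1+\epsilon)^2\cE$ when $\eta/\epsilon$ is a small enough constant. The three random stages fail with total probability below $1/n$.

\emph{Cost.} Lemmas~\ref{lem:first} and~\ref{lem:second} use $\tO((n/b)^2+me^{2r}/\epsilon)$ scores, and the rounds use $\tO(m/\epsilon^2)$. After $\tO(nd)$ preprocessing, each score takes time $O(d)$. The priority queues, the Haar transforms and the pruning take time $\tO(\Gamma)$.

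\emph{Haar approximation.} Let $H$ be the optimal squared $m$-term error, attained on a set $U^*$. The supports of the wavelets in $U^*$ and their ancestors form a tree with at most $m\ell$ squares. So $\cE_{m'}(\cA)\le H$ for $m'=\min\{n^2,1+3m\ell\}$. Run the sampling stages with budget $m'$, which changes the cost by a factor $O(\ell)$. Then \eqref{eq:coef} holds with $H$ in place of $\cE$.

A wavelet $\psi\notin\Psi_1$ sums to zero and is supported in a cell $S\in\cJ_1$, so $\theta_\psi^2\le E_\cA(S)\le162\eta H/m$. Thus $U'=U^*\cap\Psi_1$ satisfies $\sum_{\psi\notin U'}\theta_\psi^2\le(1+162\eta)H$. The set $U$ of the $m$ largest $|\chi_\psi|$ satisfies \eqref{eq:tail}, and the comparison above applies unchanged.
\end{proof}

\subsection{Explicit Bounds and Fixed Dimension}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $S$ have side $b$ and logits in $[a,a+r]$. For $u$ uniform in $S$, the variable $y=e^{-a}\cA_u$ lies in $[1,e^r]$. Write its mean as $\nu=1+p(e^r-1)$ with $p\in[0,1]$. From $\EE[(e^r-y)(y-1)]\ge0$ we get the inequality of \citet{bhatia},
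\[
\Var y\le(e^r-\nu)(\nu-1)=p(1-p)(e^r-1)^2 .
\]
The logarithm lies above its chord on $[1,e^r]$, so $\EE\ln y\ge pr$, that is, $\mu_S\ge e^{a+pr}$. Hence
\[
E_\cA(S)\le b^2\mu_S^2(e^r-1)^2\,p(1-p)e^{-2pr}\le\frac{b^2\mu_S^2(e^r-1)^2}{\max\{4,2er\}}.
\]
Split the $m_1$ squares of largest $\mu_S$ into singletons. The other squares have $\mu_S\le\delta$, so $\cE\le\beta^2\|\cA\|_F^2/\max\{4,2er\}$.

Next, maximizing a quadratic in $1/\nu$ gives
\[
\frac{\Var y}{\nu^2}\le\frac{(e^r-\nu)(\nu-1)}{\nu^2}\le\frac{(e^r-1)^2}{4e^r}=\sinh^2(r/2).
\]
Equivalently, $\Var y\le\tanh^2(r/2)\,\EE y^2$. Splitting instead the $m_1$ squares of largest $E_\cA$ gives $\cE\le(1-m_1b^2/n^2)\tanh^2(r/2)\|\cA\|_F^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $g=\lceil8r+\ln(1/\eta)\rceil$. On a square $S$ of side at most $b$, define
\[
X_u=\mu_S\sum_{t=0}^g\frac{(\cP_u-\bar\cP_S)^t}{t!}.
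\]
We have $\lambda\ge e^{-r}$ and $r^g/g!\le(er/g)^g\le e^{-g}$. So Taylor's theorem gives
\begin{equation}
|X_u-\cA_u|\le\lambda^{-1}e^r\frac{r^g}{g!}\,z_{S,u}\le\eta\,z_{S,u}.
\label{eq:taylor}
\end{equation}
In multi-index notation,
\[
\sum_{u\in I\times I'}\cP_u^t=\sum_{|\alpha|=t}\binom t\alpha\sum_{i\in I}Q_i^\alpha\sum_{j\in I'}K_j^\alpha .
\]
We tabulate the monomial sums of degree at most $2g$ for all dyadic intervals in time $O(ng^d)$. Then $w(S)$, and the sums of $X_u$ and $X_u^2$ over any square inside $S$, take time $O(g^d+g^2)$.

(a) Compute $\cJ_0$ as in Lemma~\ref{lem:first}, but with $v=w$, and define $X$ cell by cell on $\cJ_0$. By \eqref{eq:taylor} and Lemma~\ref{lem:refine}, $\|X-\cA\|_F\le\eta\sqrt{2\cE}$. After one pass up $\cT(\cJ_0)$, we can evaluate $\bar X_S$ and $E_X(S)$ for every square. Let $\cJ_1$ be the output of \textsc{Refine} from the one-cell partition, with $v=E_X$ and $M=\lceil m/\eta\rceil$. As in \eqref{eq:comp}, some partition that is feasible in Lemma~\ref{lem:prune} has $\cost_X\le(1+\eta)\cE_m(X)$.

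Apply that lemma to $X_1=\sum_{S\in\cJ_1}\bar X_SB_S$, and fill the resulting cells with the means of $X$. On feasible partitions, $\cost_X=\cost_{X_1}+\|X-X_1\|_F^2$. Hence $\|\hat\cA-X\|_F^2\le(1+5\eta)(1+\eta)\cE_m(X)$. Since $\sqrt{\cE_m(X)}\le\sqrt\cE+\|X-\cA\|_F$, the triangle inequality gives $\|\hat\cA-\cA\|_F\le(1+O(\eta))\sqrt\cE$. We evaluate $O((n/b)^2+m\ell/\eta)$ squares, and pruning takes time $\tO(m/\eta^2)$.

(b) Define $X$ on the squares of side $b$. By \eqref{eq:taylor} and Lemma~\ref{lem:logit}, the squared norm of $X-\cA$ on such a square $S$ is at most $\eta^2E_\cA(S)$. So $E_X(S)$ is within a factor $(1\pm\eta)^2$ of $E_\cA(S)$, and filling $S$ with $\bar X_S$ has squared error at most $(1+\eta^2)E_\cA(S)$. Select the $m_1$ squares of largest $E_X$ in linear time, compute them exactly, and fill the others with $\bar X_S$. The squared error is within a factor $1+O(\eta)$ of the best in this class. Both competitors in the proof of Corollary~\ref{cor:explicit} belong to the class.
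\end{proof}

\subsection{Analysis of the Lower Bounds}

Fix an algorithm as in Theorem~\ref{thm:lower} that makes at most $t$ measurements. On inputs violating Assumption~\ref{ass:range}, we stop it after $t$ measurements. Success implies $\|\hat\cA-\cA\|_F^2\le(1+3\epsilon)\cE$. Put $\sigma=\ell^{-2}$. All implied constants are absolute, and $o(1)$ refers to $n\to\infty$.

In both constructions, $\cP$ is a known affine function of a hidden vector. So each measurement is a linear measurement of that vector. We may assume that $t$ is less than its dimension, since otherwise the bound to be proved holds already. By Gram--Schmidt, we may also assume that there are exactly $t$ measurement vectors $M_1,\dots,M_t$ and that they are orthonormal. Let $\cF$ be the transcript, including the random seed.

Suppose the hidden vector is Gaussian with mean $y$ and covariance $\varsigma^2I$. Rotation invariance and induction give two facts. Given the past, the $j$-th answer has law $N(\langle M_j,y\rangle,\varsigma^2)$. Given $\cF$, the component of the noise orthogonal to $M_1,\dots,M_t$ is still centered Gaussian with covariance $\varsigma^2I$ on that subspace. We also use that at most $n^2$ standard Gaussians all lie in $[-3\sqrt\ell,3\sqrt\ell]$ with probability $1-o(1)$.

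\begin{lemma}
\label{lem:needle}
Let $s$ be a power of two, let $k\ge1$ and $L\ge2$ be integers, and let $1/2\le h\le\ell$. Suppose that
\[
kL\le(n/s)^2,\qquad L\le e^{2h}/\epsilon,\qquad1+3k\ell\le m\le6k\ell e^{2h},
\]
and that either $s=b$ or $h\le r-1/2$. Then $t=\Omega(kL/\ell^6)$.
\end{lemma}

\begin{proof}
\emph{The input.} Choose $kL$ distinct squares of side $s$, called pixels, and divide them into $k$ groups of size $L$. Independently, each group is empty with probability $1/2$, and otherwise has one uniformly random marked pixel. Let $\xi$ be the indicator vector of the marks, and let $g$ be an independent standard Gaussian vector. On pixel $i$, set $\cP=h\xi_i+\sigma g_i$. Elsewhere set $\cP=\ln\omega$, where $\omega=\EE[e^{\sigma g_1}\mid|g_1|\le3\sqrt\ell]$.

Let $Z$ equal $e^{\sigma g_i}-\omega$ on pixel $i$ and zero elsewhere. The matrix $\cA^\circ=\cA-Z$ equals $\omega$ off the marked pixels, and $\omega+(e^h-1)e^{\sigma g_i}$ on a marked pixel $i$. Isolating the marks takes at most $k\ell$ splits. So $\cA^\circ\in\cM_m$ and $\cE\le\|Z\|_F^2$.

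Conditioned on $\max_i|g_i|\le3\sqrt\ell$, Assumption~\ref{ass:range} holds, and the pixel values of $Z$ are independent, centered and $O(\sigma\sqrt\ell)$. For a Haar basis element $\psi$, the squares of its sums over the pixels add up to at most $s^2$. Hoeffding's inequality gives $|\langle Z,\psi\rangle|=O(s\sigma\ell)$ for all $\psi$, with probability $1-o(1)$. Call $g$ good if both the bound on $\max_i|g_i|$ and this bound hold.

\emph{Success reveals the marks.} Suppose $g$ is good and the algorithm succeeds. The matrix $\Delta=\hat\cA-\cA^\circ$ has at most $2m$ nonzero Haar coefficients. So $|\langle\Delta,Z\rangle|\le\zeta\|\Delta\|_F$ with $\zeta^2=O(ms^2/\ell^2)$. Expanding $\|\Delta-Z\|_F^2\le(1+3\epsilon)\|Z\|_F^2$ gives
\[
\|\Delta\|_F^2\le6\epsilon\|Z\|_F^2+4\zeta^2=O\Big(\frac{\epsilon kLs^2}{\ell^3}+\frac{ms^2}{\ell^2}\Big)=O\Big(\frac{ks^2e^{2h}}\ell\Big).
\]
In each group, guess a pixel on which $\hat\cA$ has the largest mean. If the guess in a nonempty group is wrong, the means of $\Delta$ on the guessed and marked pixels differ by $\Omega(e^h)$. That group contributes $\Omega(s^2e^{2h})$ to $\|\Delta\|_F^2$, so at most $O(k/\ell)$ marks are missed. Success has probability at least $2/3$ on each valid input, and $g$ is independent of $\xi$. Hence the expected number of marks guessed correctly is at least $(2/3-o(1))k/2$.

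\emph{Few measurements do not.} Let $\mathbb P_{j,i}$ be the law of $\cF$ given that pixel $i$ of group $j$ is marked. Let $\mathbb P_{j,0}$ be its law given that group $j$ is empty. Convexity of relative entropy over the other groups, followed by the chain rule, gives
\[
\KL(\mathbb P_{j,0}\,\|\,\mathbb P_{j,i})\le\frac{h^2}{2\sigma^2}\,\EE_{j,0}\sum_{a=1}^tM_a(j,i)^2\le\frac{h^2}{\sigma^2}\,\EE\sum_{a=1}^tM_a(j,i)^2 .
\]
The last step uses that group $j$ is empty with probability $1/2$. These bounds sum over $(j,i)$ to $h^2t/\sigma^2$. By the inequalities of Pinsker and Jensen,
\[
\frac23-o(1)\le\frac1{kL}\sum_{j,i}\mathbb P_{j,i}[\text{the guess in group $j$ is $i$}]\le\frac1L+\sqrt{\frac{h^2t}{2\sigma^2kL}} .
\]
Since $L\ge2$ and $h/\sigma\le\ell^3$, the lemma follows.
\end{proof}

The next lemma says that linear measurements are of little help in finding blocks with a large sum of squares.

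\begin{lemma}
\label{lem:quad}
Let $x$ be a standard Gaussian vector made of $2k$ blocks of $q$ coordinates. For each block $B$, let $F_B=\sum_{i=1}^q(x_{B,i}^2-1)$. Let a set of blocks be chosen from $t$ adaptive linear measurements of $x$, and let $\Xi$ be the sum of $F_B$ over this set. Then $\EE\Xi^2\le12kt+4kq$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the span of the measurement vectors, and let $\Pi^\perp=I-\Pi$. Given $\cF$, the vector $\Pi x$ is known and $\Pi^\perp x\sim N(0,\Pi^\perp)$. Also $\EE\|\Pi x\|^2=t$. For a coordinate projection $\Lambda$ determined by $\cF$,
\begin{equation}
\Var(x^T\Lambda x\mid\cF)=2\|\Pi^\perp\Lambda\Pi^\perp\|_F^2+4\|\Pi^\perp\Lambda\Pi x\|^2 .
\label{eq:condvar}
\end{equation}
For the projection $\Lambda_B$ onto one block,
\[
\|\Pi^\perp\Lambda_B\Pi^\perp\|_F^2=q-2\operatorname{tr}(\Pi\Lambda_B)+\|\Pi\Lambda_B\Pi\|_F^2\ge q-2\operatorname{tr}(\Pi\Lambda_B).
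\]
Since $F_B$ has mean $0$ and variance $2q$, the law of total variance gives $\EE(\EE[F_B\mid\cF])^2\le4\,\EE\operatorname{tr}(\Pi\Lambda_B)$. These bounds sum to $4t$, so Cauchy--Schwarz gives $\EE(\EE[\Xi\mid\cF])^2\le8kt$. Applying \eqref{eq:condvar} to the union of the chosen blocks gives $\EE\Var(\Xi\mid\cF)\le4kq+4t$. Adding the two bounds finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:ties}
There is an absolute constant $c_1>0$ such that, if $m\le c_1n^2$ and $\epsilon\le c_1\ell^{-3}$, then $t=\Omega(\min\{n^2,\,m/(\ell^6\epsilon^2)\})$.
\end{lemma}

\begin{proof}
\emph{The input.} Let $k_0=\lfloor(m-1)/3\rfloor$ be the number of splits allowed, and let $k=\lfloor k_0/9\rfloor$. Since $m>3\ell$, we have $k\to\infty$. Let $\cT_0$ consist of the first $k_0-k$ squares in breadth-first order. Call a square of $\cT_0$ \emph{minimal} if none of its children is in $\cT_0$. At least half the squares of $\cT_0$ are minimal, and the minimal squares have at most two side lengths, which are consecutive.

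Choose $2k$ minimal squares of the same size, and let $\cB$ be the set of their second children. Each $B\in\cB$ has $a=\Theta(n^2/m)$ entries, and each minimal square has at least $a$ entries. Let $q$ be the largest power of two with
\[
q\le\min\{a/8,\ c_2/(\ell^6\epsilon^2)\},
\]
where $c_2$ is a small constant fixed below. We take $c_1$ small enough that $q\ge1$.

Set $\cP=1$ on the first child of each minimal square. For $B\in\cB$, divide the first child of $B$ into $2q$ sets of equal size. Give these sets the logits $1/\ell\pm\sigma x_{B,i}$ for $1\le i\le q$, where $x$ is standard Gaussian. Set $\cP=0$ elsewhere. Call $x$ good if $\max|x_{B,i}|\le3\sqrt\ell$. For good $x$, all logits lie in $[0,1]$, so Assumption~\ref{ass:range} holds. Moreover, the partition with tree $\cT_0$ shows that
\begin{equation}
\cE=O(ka/\ell^2).
\label{eq:smallopt}
\end{equation}

\emph{The gain of a split.} Let $G(S)$ be the sum of the three squared wavelet coefficients of $\cA$ at $S$. The cost of a partition is the local error of the whole matrix minus the sum of $G$ over its tree. Put
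\[
\nu=e^{1/\ell+\sigma^2/2}-1\in[1/\ell,2/\ell],\qquad\kappa=(1+\nu)\sigma^2/2,\qquad\tau=3a\nu^2/16 .
\]
For a standard Gaussian $y$, the Hermite expansion gives
\[
e^{-\sigma^2/2}\cosh(\sigma y)=1+\tfrac{\sigma^2}2\big(y^2-1+\rho(y)\big),\qquad\EE\rho(y)=0,\quad\EE\rho(y)^2=O(\sigma^4).
\]
Let $F_B$ be as in Lemma~\ref{lem:quad}, and let $H_B=F_B+\sum_i\rho(x_{B,i})$. The mean of $\cA$ is $1+\nu+\kappa H_B/q$ on the first child of $B$, and $1$ on the other three. Hence $G(B)=\frac{3a}{16}(\nu+\kappa H_B/q)^2$, and
\begin{equation}
G(B)-\tau=\frac{3a\nu\kappa}{8q}(F_B+\Upsilon_B),\qquad\Upsilon_B=\sum_i\rho(x_{B,i})+\frac{\kappa H_B^2}{2\nu q}.
\label{eq:gain}
\end{equation}
Since $\EE H_B^2=O(q)$, we have $\EE|\Upsilon_B|=O(\sigma^2\sqrt q+\kappa/\nu)=o(\sqrt q)$.

\emph{Only the choice within $\cB$ matters.} Let $x$ be good, and let $\hat\cT$ be the tree of the output, so $|\hat\cT|\le k_0$. A square outside $\cT_0\cup\cB$ has $G=0$ unless it lies in the first child of some $B\in\cB$. In that case $G=O(a\sigma^2\ell)\le\tau$.

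A minimal square has one child of mean $e$ and another of mean $1$, so its gain is at least $a(e-1)^2/8\ge\ell\tau$. Each square of $\cT_0\setminus\hat\cT$ contains a minimal square, which is also outside $\hat\cT$. Each minimal square lies in at most $\ell$ squares of $\cT_0$. Therefore $\sum_{S\in\cT_0\setminus\hat\cT}(G(S)-\tau)\ge0$, and
\[
\sum_{S\in\hat\cT}G(S)\le\tau k_0+\sum_{S\in\cT_0}(G(S)-\tau)+\sum_{B\in\hat\cT\cap\cB}(G(B)-\tau).
\]
Fix in advance a division of $\cB$ into $k$ pairs $\{B,B'\}$. Add to $\cT_0$ the member of each pair with the larger $F_B$. This tree has exactly $k_0$ squares, and for it the last display is an equality. Subtracting and using \eqref{eq:gain}, we get
\begin{equation}
\|\hat\cA-\cA\|_F^2-\cE\ge\frac{3a\nu\kappa}{8q}\Big(\sum_{\{B,B'\}}\max\{F_B,F_{B'}\}-\sum_{B\in\hat\cT\cap\cB}F_B-\sum_{B\in\cB}|\Upsilon_B|\Big).
\label{eq:regret}
\end{equation}

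\emph{The algorithm chooses badly.} The variable $F_B-F_{B'}$ has second moment $4q$ and fourth moment $O(q^2)$. By H\"older's inequality,
\[
\EE\max\{F_B,F_{B'}\}=\tfrac12\EE|F_B-F_{B'}|\ge4c_0\sqrt q
\]
for an absolute constant $c_0>0$. The $k$ maxima are independent and have variance at most $4q$. So the first sum in \eqref{eq:regret} is at least $3c_0k\sqrt q$ with probability $1-o(1)$. By Markov's inequality, the third is at most $c_0k\sqrt q$ with probability $1-o(1)$.

Suppose $t\le c_0^2kq/120$. By Lemma~\ref{lem:quad}, the second sum is at most $c_0k\sqrt q$ with probability at least $0.9-o(1)$. So with probability at least $0.9-o(1)$, the input is valid and
\[
\|\hat\cA-\cA\|_F^2-\cE=\Omega\big(ka/(\ell^5\sqrt q)\big).
\]
By \eqref{eq:smallopt} and the choice of $q$, this exceeds $3\epsilon\cE$ when $c_2$ is small enough. That contradicts the success probability $2/3$. Hence $t=\Omega(kq)$, which is the claim.
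\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:needle} with
\[
s=1,\qquad k=\Big\lfloor\frac{m-1}{3\ell}\Big\rfloor,\qquad h=\min\{r-\tfrac12,\ell\},\qquad L=\Big\lfloor\min\Big\{\frac{n^2}k,\frac{e^{2h}}\epsilon\Big\}\Big\rfloor .
\]
Here $m\le6k\ell$ and $L\ge2$. Since $e^{2\ell}\ge n^2$, we obtain
\begin{equation}
t=\Omega\big(\ell^{-7}\min\{n^2,\,me^{2r}/\epsilon\}\big).
\label{eq:lb1}
\end{equation}
If $b<n$, apply the lemma again with $s=b$, $k=1$, $h=\ell$ and $L=(n/b)^2$. This gives $t=\Omega(\ell^{-6}(n/b)^2)$. If $b=n$, the term $(n/b)^2=1$ is covered by \eqref{eq:lb1}.

The term $m/\epsilon^2$ is covered by Lemma~\ref{lem:ties} when its hypotheses hold. Otherwise $\min\{n^2,m/\epsilon^2\}=O(m\ell^6)$, and \eqref{eq:lb1} gives $t=\Omega(\ell^{-13}\min\{n^2,m/\epsilon^2\})$. The largest of the three bounds is $\Omega(\ell^{-13}\min\{n^2,\Gamma\})$.
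\end{proof}

\end{document}
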